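\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\renewcommand{\theta}{\vartheta}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\rf}{\mathit{ref}}
\newcommand{\euc}{\mathit{Euc}}
\newcommand{\sym}{\mathit{sym}}
\newcommand{\spr}{\mathit{sup}}
\newcommand{\dense}{\mathit{dense}}
\newcommand{\func}{\mathit{func}}

\title{A Short Completeness Proof for Seven Local Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A modal language can be extended with a constant that is true at exactly those worlds where the accessibility relation has a given property, such as transitivity. Balbiani, van der Hoek and Kuijer axiomatized seven such constants, one at a time, as well as two pairs of them. Their completeness proof unravels a model into a tree, repairs the tree in infinitely many stages, and passes to the limit.

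We prove strong completeness of the same nine systems without unravelling, stages or limits. For transitivity, we take two copies of the canonical model and connect them by a rule that fits on one line. The other cases use the same construction with different parameters. At most six copies are needed for each of the seven properties on its own. For the two pairs, the copies are indexed by the integers.
\end{abstract}

\section{Introduction}
In modal logic, an assumption about knowledge, belief or time is usually expressed as a condition on an accessibility relation. Positive introspection, $\square\phi\to\square\square\phi$, is for instance obtained by making the relation transitive. A condition of this kind applies to all worlds at once, so it is of no help in describing an agent who is introspective in one world and not in another.

Van Ditmarsch, van der Hoek and Kooi \cite{DHK09,DHK11,DHK12} addressed this by adding a constant $\theta$ that marks the worlds where a first-order condition $\Theta$ holds. A model in which the marking is correct is said to be in \emph{harmony}. Their axiomatizations rely on an inference rule with fresh atoms. Balbiani, van der Hoek and Kuijer \cite{BHK} later showed that ordinary axioms suffice for seven familiar properties, and for two combinations of them. They prove this in detail for transitivity and outline the other cases.

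Here we give a simpler proof of their result. The canonical model already has the property $\Theta$ at every marked world. The difficulty is to destroy $\Theta$ at the unmarked worlds while keeping it at the marked ones. For transitivity, it is enough to replace each world $w$ by two copies $(w,0)$ and $(w,1)$, and to put
\[
(w,i)\,R'\,(v,j)\quad\Longleftrightarrow\quad wRv\ \text{ and }\ (w\text{ is marked or }i\neq j).
\]
A copy of a marked world sees both copies of every successor, so it remains transitive. A copy of an unmarked world can return to its own layer in two steps but not in one, so it is not transitive. For the other properties, we only change the set of layers and the permitted moves between them.

Copying worlds is an old technique. It underlies Segerberg's bulldozing \cite{Seg} and the copying method of Vakarelov and the Sofia school (see, e.g., \cite{GPT}). Doubling worlds in order to remove loops is folklore, and our treatment of reflexivity is essentially that trick. In form, our construction is a product of the kind used in generalized arrow updates \cite{KR}. The axioms, and the plan of transforming the canonical model into a bisimilar harmonious one, come from \cite{BHK}. Our contribution is the choice of edges between the copies, which achieves harmony in a single step. We know of no earlier proof of the result other than the one in \cite{BHK}. Like that proof, ours does not cover arbitrary local properties or arbitrary combinations.

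We proceed as follows. Section~\ref{sec:prelim} fixes notation and recalls the canonical model, which is the only outside tool we use. Section~\ref{sec:earlier} states the theorem and describes its original proof. Section~\ref{sec:case} contains the new proof for transitivity, and Section~\ref{sec:general} deals with all remaining cases.

\section{Preliminaries}\label{sec:prelim}
\subsection{Modal logic}
Fix a finite set $\mathcal A$ of agents and a countable set $\mathcal P$ of atoms.

\begin{definition}
Formulas are generated by
\[
\phi::=p\mid\theta\mid\top\mid\neg\phi\mid(\phi\vee\phi)\mid\square_c\phi\qquad(p\in\mathcal P,\ c\in\mathcal A),
\]
with the customary abbreviations, including $\lozenge_c=\neg\square_c\neg$. A \emph{model} $M=(W,(R_c)_{c\in\mathcal A},\Delta,V)$ consists of a set $W$ of worlds, binary relations $R_c$ on $W$, a set $\Delta\subseteq W$ and a valuation $V:\mathcal P\to2^W$. The atom $p$ is true on $V(p)$, the constant $\theta$ is true on $\Delta$, the connectives are classical, and $M,w\models\square_c\phi$ iff $M,v\models\phi$ whenever $wR_cv$.
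\end{definition}

If there are two constants, each has its own set $\Delta$. We single out one agent $a$ and write $R$, $\square$ and $\lozenge$ for $R_a$, $\square_a$ and $\lozenge_a$. The words ``sees'' and ``successor'' refer to this agent unless another is named.

The system $\K$ has as axioms all instances of propositional tautologies and of $\square_c(\phi\to\psi)\to(\square_c\phi\to\square_c\psi)$, and its rules are modus ponens and necessitation. Let $L$ be an extension of $\K$ by further axioms. It is \emph{sound} for a class of models if its theorems hold at all worlds of those models. It is \emph{strongly complete} for the class if every $L$-consistent set of formulas holds at some world of one of those models.

\begin{definition}
The worlds of the \emph{canonical model} $M_L$ are the maximal $L$-consistent sets. An atom or constant is true at $w$ iff it belongs to $w$, and $wR_cv$ iff $\{\phi\mid\square_c\phi\in w\}\subseteq v$.
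\end{definition}

We use three textbook facts \cite[Section 4.2]{BRV}. Every $L$-consistent set is contained in a world of $M_L$. We have $wR_cv$ iff $\{\lozenge_c\phi\mid\phi\in v\}\subseteq w$. Finally, $M_L,w\models\phi$ iff $\phi\in w$. In particular, the axioms of $L$ hold throughout $M_L$.

\subsection{Local properties}
A \emph{local property} is a first-order formula $\Theta(w)$, with one free variable, in the language of the relations $R_c$ and equality. We are concerned with the following seven, where $b$ is an agent different from $a$.
\[
\begin{array}{lll}
\text{transitivity} & \Theta_\tr(w): & \forall x,y\,(wRx\wedge xRy\to wRy)\\
\text{reflexivity} & \Theta_\rf(w): & wRw\\
\text{superset} & \Theta_\spr(w): & \forall x\,(wR_bx\to wR_ax)\\
\text{Euclidicity} & \Theta_\euc(w): & \forall x,y\,(wRx\wedge wRy\to xRy)\\
\text{symmetry} & \Theta_\sym(w): & \forall x\,(wRx\to xRw)\\
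\text{functionality} & \Theta_\func(w): & \forall x,y\,(wRx\wedge wRy\to x=y)\\
\text{density} & \Theta_\dense(w): & \forall x\,(wRx\to\exists y\,(wRy\wedge yRx))
\end{array}
\]

\begin{definition}
A model is \emph{harmonious} for $\Theta$ if $\Delta=\{w\in W\mid\Theta(w)\}$.
\end{definition}

\section{Completeness using unravelling}\label{sec:earlier}
In \cite{BHK}, each of these properties receives an elimination axiom $\mathrm E\theta$. Each except reflexivity also receives a trivial introduction axiom $\mathrm{TI}\theta$.
\begin{center}
\begin{tabular}{l|l|l}
Property & $\mathrm E\theta$ & $\mathrm{TI}\theta$\\\hline
$\Theta_\tr$ & $\theta_\tr\to(\square\phi\to\square\square\phi)$ & $\square\square\bot\to\theta_\tr$\\
$\Theta_\rf$ & $\theta_\rf\to(\square\phi\to\phi)$ & none\\
$\Theta_\spr$ & $\theta_\spr\to(\square_a\phi\to\square_b\phi)$ & $\square_b\bot\to\theta_\spr$\\
$\Theta_\euc$ & $\theta_\euc\to(\lozenge\phi\to\square\lozenge\phi)$ & $\square\bot\to\theta_\euc$\\
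$\Theta_\sym$ & $\theta_\sym\to(\phi\to\square\lozenge\phi)$ & $\square\bot\to\theta_\sym$\\
$\Theta_\func$ & $\theta_\func\to((\lozenge\phi\wedge\lozenge\psi)\to\lozenge(\phi\wedge\psi))$ & $\square\bot\to\theta_\func$\\
$\Theta_\dense$ & $\theta_\dense\to(\lozenge\phi\to\lozenge\lozenge\phi)$ & $\square\bot\to\theta_\dense$
\end{tabular}
\end{center}
Write $L_\tr$, $L_\rf$, and so on, for $\K$ together with all instances of the axioms in the corresponding row. The language of a system contains only the constants named in its axioms. The result to be proved is this.

\begin{theorem}[Balbiani, van der Hoek and Kuijer]\label{thm:main}\leavevmode
\begin{enumerate}
\item Each of these seven systems is sound and strongly complete for the models that are harmonious for its property.
\item $L_\tr+L_\rf$ is sound and strongly complete for the models that are harmonious for both $\Theta_\tr$ and $\Theta_\rf$.
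\item $L_\euc+L_\rf+(\theta_\euc\to\square\theta_\rf)$ is sound and strongly complete for the models that are harmonious for both $\Theta_\euc$ and $\Theta_\rf$.
\end{enumerate}
\end{theorem}

The original proof passes through a weakening of harmony, which we also use.

\begin{definition}
A model is \emph{nice} for $\Theta$ if $\Theta(w)$ holds for all $w\in\Delta$ and the axiom $\mathrm{TI}\theta$, if there is one, holds at every world.
\end{definition}

The canonical model is nice, so the task is to make a nice model harmonious. For transitivity, \cite{BHK} first replaces the model by its tree unravelling. This also destroys transitivity at the worlds of $\Delta$, so the missing shortcuts from those worlds are added. New edges call for further shortcuts, which leads to a chain $R_0\subseteq R_1\subseteq\cdots$ of relations. An induction along the chain shows that every added edge lies over an edge of the original model. Bisimilarity is derived from this, and harmony is then verified for the union of the chain. For functionality the procedure has to be altered so that it duplicates subtrees.

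In the construction below, the worlds of $\Delta$ never lose their property, so nothing has to be repaired. Moreover, every edge lies over an original edge by definition.

\section{Case study: transitivity}\label{sec:case}
We start with the routine part of the argument.

\begin{lemma}\label{lem:cantr}
If $L$ extends $L_\tr$, then $M_L$ is nice for $\Theta_\tr$.
\end{lemma}
\begin{proof}
Being an axiom, $\mathrm{TI}\theta_\tr$ holds everywhere. Suppose that $\theta_\tr\in w$ and $wRxRy$. If $\square\phi\in w$, then $\square\square\phi\in w$ by $\mathrm E\theta_\tr$, so $\phi\in y$. Hence $wRy$.
\end{proof}

Next comes the construction. Transitivity needs only the two-element group $\Z_2$, but allowing other groups costs nothing and will take care of the later cases.

\begin{definition}\label{def:layer}
Let $M$ be a model and $G$ an abelian group. For each $w\in W$, let $S(w)\subseteq G$ be a nonempty set of \emph{steps}. The \emph{layered model} $M'$ has worlds $W\times G$ and relations
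\[
\begin{array}{lcl}
(w,i)\,R'\,(v,j)&\Longleftrightarrow& wRv\text{ and }j-i\in S(w),\\
(w,i)\,R'_c\,(v,j)&\Longleftrightarrow& wR_cv\qquad\text{for }c\neq a.
\end{array}
\]
The atoms and constants true at $(w,i)$ are those true at $w$. We call $W\times\{i\}$ \emph{layer} $i$.
\end{definition}

\begin{lemma}\label{lem:truth}
For every formula $\phi$ and every world $(w,i)$, we have $M',(w,i)\models\phi$ iff $M,w\models\phi$.
\end{lemma}
\begin{proof}
Since $S(w)$ is nonempty, for every agent $c$ the first coordinates of the $c$-successors of $(w,i)$ are exactly the $c$-successors of $w$. This gives the case of $\square_c$ in an induction on $\phi$. The other cases are immediate.
\end{proof}

The \emph{double} of $M$ is the layered model with $G=\Z_2$, where $S(w)=\{0,1\}$ if $w\in\Delta$ and $S(w)=\{1\}$ otherwise. In other words,
\[
(w,i)\,R'\,(v,j)\quad\Longleftrightarrow\quad wRv\ \text{ and }\ (w\in\Delta\text{ or }i\neq j).
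\]

\begin{lemma}\label{lem:tr}
If $M$ is nice for $\Theta_\tr$, then its double is harmonious for $\Theta_\tr$.
\end{lemma}
\begin{proof}
Let $w\in\Delta$ and $(w,i)\,R'\,(x,j)\,R'\,(y,k)$. Then $wRxRy$, so $wRy$ by niceness. As $w\in\Delta$, it follows that $(w,i)\,R'\,(y,k)$.

Let $w\notin\Delta$. By $\mathrm{TI}\theta_\tr$, there are $x,y$ with $wRxRy$. Then $(w,i)\,R'\,(x,i+1)\,R'\,(y,i)$, whereas $(w,i)\,R'\,(y,i)$ fails.
\end{proof}

\begin{corollary}\label{cor:tr}
$L_\tr$ is sound and strongly complete for the models that are harmonious for $\Theta_\tr$.
\end{corollary}
\begin{proof}
A world with $\Theta_\tr$ satisfies $\square\phi\to\square\square\phi$, and a world satisfying $\square\square\bot$ has $\Theta_\tr$ vacuously. So the axioms hold throughout any harmonious model, and the rules preserve this. Conversely, a consistent set holds at some world $w$ of the canonical model. By Lemma~\ref{lem:truth} it holds at $(w,0)$ in the double, which is harmonious by Lemmas~\ref{lem:cantr} and~\ref{lem:tr}.
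\end{proof}

\section{Completeness for the other properties}\label{sec:general}
Soundness of the remaining systems can be read off from the definitions. In each row of the table in Section~\ref{sec:earlier}, $\Theta(w)$ makes the consequent of $\mathrm E\theta$ true at $w$, and the antecedent of $\mathrm{TI}\theta$ makes $\Theta(w)$ vacuously true. For $\theta_\euc\to\square\theta_\rf$, take $y=x$ in $\Theta_\euc$.

For completeness we follow Corollary~\ref{cor:tr}. Niceness of the canonical model comes from the usual canonicity arguments, applied at a single world. We include them so that the proof is self-contained.

\begin{lemma}\label{lem:can}
If $L$ contains the axioms for one of the seven properties, then $M_L$ is nice for that property.
\end{lemma}
\begin{proof}
Transitivity is Lemma~\ref{lem:cantr}, and introduction axioms again hold everywhere. So let $\theta\in w$. We derive $\Theta(w)$ from $\mathrm E\theta$.
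\begin{description}
\item[Reflexivity] If $\square\phi\in w$ then $\phi\in w$. So $wRw$.
\item[Superset] Let $wR_bx$. If $\square_a\phi\in w$ then $\square_b\phi\in w$, hence $\phi\in x$. So $wR_ax$.
\item[Euclidicity] Let $wRx$ and $wRy$. If $\phi\in y$ then $\lozenge\phi\in w$, hence $\square\lozenge\phi\in w$ and $\lozenge\phi\in x$. So $xRy$.
\item[Symmetry] Let $wRx$. If $\phi\in w$ then $\square\lozenge\phi\in w$, hence $\lozenge\phi\in x$. So $xRw$.
\item[Functionality] If $w$ had two distinct successors, then $\lozenge\phi\wedge\lozenge\neg\phi\in w$ for some $\phi$. Hence $\lozenge(\phi\wedge\neg\phi)\in w$, which is impossible.
\item[Density] Let $wRx$ and $\Gamma=\{\psi\mid\square\psi\in w\}\cup\{\lozenge\phi\mid\phi\in x\}$. If $\chi$ is a finite conjunction of members of $x$, then $\lozenge\chi\in w$, hence $\lozenge\lozenge\chi\in w$, so some successor of $w$ contains $\lozenge\chi$. Every finite subset of $\Gamma$ is therefore contained in a successor of $w$, and $\Gamma$ is consistent. Any world $y\supseteq\Gamma$ satisfies $wRyRx$.\qedhere
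\end{description}
\end{proof}

It remains to choose steps that make a nice model harmonious. Two of the properties need nothing new.

\begin{lemma}\label{lem:two}
Let $\Theta$ be $\Theta_\rf$ or $\Theta_\spr$. If $M$ is nice for $\Theta$, then its double is harmonious for $\Theta$.
\end{lemma}
\begin{proof}
If $w\in\Delta$, then $(w,i)$ sees both copies of every successor of $w$. By niceness, these include $(w,i)$ itself in the case of $\Theta_\rf$, and all $b$-successors of $(w,i)$ in the case of $\Theta_\spr$.

If $w\notin\Delta$, then $(w,i)$ has no $a$-successor in layer $i$, so it is not reflexive. In the case of $\Theta_\spr$, the introduction axiom gives an $x$ with $wR_bx$, and $(x,i)$ is a $b$-successor of $(w,i)$ that is not an $a$-successor.
\end{proof}

For the next three properties, we keep the worlds of $\Delta$ within their layer and give the other worlds extra successors.

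\begin{lemma}\label{lem:three}
Let $\Theta$ be $\Theta_\euc$, $\Theta_\sym$ or $\Theta_\func$, and let $M$ be nice for $\Theta$. Take $G=\Z_3$, with $S(w)=\{0\}$ if $w\in\Delta$ and $S(w)=\{0,1\}$ otherwise. Then $M'$ is harmonious for $\Theta$.
\end{lemma}
\begin{proof}
As $0$ is always a step, the restriction of $R'$ to any layer is a copy of $R$. If $w\in\Delta$, then all successors of $(w,i)$ lie in layer $i$. Since $\Theta$ mentions only a world and its successors, it carries over from $w$ to $(w,i)$.

If $w\notin\Delta$, then $w$ has a successor $x$ by $\mathrm{TI}\theta$. Now $(w,i)$ sees both $(x,i)$ and $(x,i+1)$, so it is not functional. Because $-1$ is never a step, $(x,i+1)$ sees neither $(x,i)$ nor $(w,i)$. So $(w,i)$ is neither Euclidean nor symmetric.
\end{proof}

For density, we forbid edges within a layer altogether.

\begin{lemma}\label{lem:six}
Let $M$ be nice for $\Theta_\dense$. Take $G=\Z_6$, with $S(w)=\{1,2,4,5\}$ if $w\in\Delta$ and $S(w)=\{3\}$ otherwise. Then $M'$ is harmonious for $\Theta_\dense$.
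\end{lemma}
\begin{proof}
Let $w\in\Delta$ and $(w,i)\,R'\,(x,i+d)$. Since $d$ is not a multiple of $3$, neither are $2d$, $-d$ and $d-3$. By niceness there is a $y$ with $wRyRx$. We can thus go from $(w,i)$ to $(x,i+d)$ through a copy of $y$, using the steps $2d$ and $-d$ if $y\in\Delta$, and the steps $d-3$ and $3$ if $y\notin\Delta$.

Let $w\notin\Delta$. By $\mathrm{TI}\theta_\dense$, the world $w$ has a successor, and so does $(w,i)$. All successors of $(w,i)$ lie in layer $i+3$. As $0$ is never a step, there is no edge among them, so $(w,i)$ is not dense.
\end{proof}

Our choices are collected in the following table.
\begin{center}
\begin{tabular}{l|c|c|c}
Property & $G$ & $S(w)$ for $w\in\Delta$ & $S(w)$ for $w\notin\Delta$\\\hline
$\Theta_\tr$, $\Theta_\rf$, $\Theta_\spr$ & $\Z_2$ & $\{0,1\}$ & $\{1\}$\\
$\Theta_\euc$, $\Theta_\sym$, $\Theta_\func$ & $\Z_3$ & $\{0\}$ & $\{0,1\}$\\
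$\Theta_\dense$ & $\Z_6$ & $\{1,2,4,5\}$ & $\{3\}$
\end{tabular}
\end{center}

We now turn to the two combinations.

\begin{lemma}\label{lem:pairs}
Suppose that $M$ is nice for $\Theta_\rf$ and that either
\begin{enumerate}
\item[(i)] $M$ is nice for $\Theta_\tr$, or
\item[(ii)] $M$ is nice for $\Theta_\euc$ and $\theta_\euc\to\square\theta_\rf$ holds throughout $M$.
\end{enumerate}
Then some layered model $M'$ with $G=\Z$ is harmonious for both properties concerned.
\end{lemma}
\begin{proof}
Define $S(w)$ by the left table in case (i) and by the right table in case (ii).
\[
\begin{array}{c|cc}
 & w\in\Delta_\tr & w\notin\Delta_\tr\\\hline
w\in\Delta_\rf & \{0,1,2,\dots\} & \{0,1\}\\
w\notin\Delta_\rf & \{1,2,\dots\} & \{1\}
\end{array}
\qquad\quad
\begin{array}{c|cc}
 & w\in\Delta_\euc & w\notin\Delta_\euc\\\hline
w\in\Delta_\rf & \{0\} & \{0,1\}\\
w\notin\Delta_\rf & \{1\} & \{1,2\}
\end{array}
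\]
In both tables, $0\in S(w)$ iff $w\in\Delta_\rf$. Since $w\in\Delta_\rf$ implies $wRw$, this gives harmony for $\Theta_\rf$. Note also that no step is negative.

(i) Let $w\in\Delta_\tr$ and $(w,i)\,R'\,(x,j)\,R'\,(y,k)$. Then $wRy$ and $k\geq j$. As $S(w)$ is upward closed, $(w,i)\,R'\,(y,k)$. If $w\notin\Delta_\tr$, use $\mathrm{TI}\theta_\tr$ to choose $wRxRy$. Then $(w,i)\,R'\,(x,i+1)\,R'\,(y,i+2)$, but $2\notin S(w)$, so $(w,i)$ is not transitive.

(ii) Let $w\in\Delta_\euc$. Any two successors of $(w,i)$ lie in the same layer, so write them as $(x,j)$ and $(y,j)$. Niceness gives $xRy$, and $\theta_\euc\to\square\theta_\rf$ gives $0\in S(x)$. Hence $(x,j)\,R'\,(y,j)$. If $w\notin\Delta_\euc$, then by $\mathrm{TI}\theta_\euc$ the world $(w,i)$ has successors in two different layers. The higher one does not see the lower one, so $(w,i)$ is not Euclidean.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
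Soundness was checked above. Let $L$ be one of the nine systems. An $L$-consistent set holds at some world $w$ of $M_L$. This model satisfies the axioms of $L$ everywhere, and by Lemma~\ref{lem:can} it is nice for the properties concerned. One of Lemmas~\ref{lem:tr} and \ref{lem:two}--\ref{lem:pairs} therefore provides a harmonious layered model. By Lemma~\ref{lem:truth}, the set holds there at $(w,0)$.
\end{proof}

The infinite group cannot be avoided in case (i) of Lemma~\ref{lem:pairs}. Let $\alpha=\theta_\tr\wedge\neg\theta_\rf\wedge\lozenge\top$. Then $\alpha\wedge\square\alpha$ holds in the nice model consisting of one reflexive world that is in $\Delta_\tr$ but not in $\Delta_\rf$. If the same formula holds at a world $w$ of a harmonious model, then the successors of $w$ form a nonempty strict partial order with no maximal element, so there are infinitely many of them.

\section{Conclusion}
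All nine completeness results of \cite{BHK} follow from one explicit construction, in which copies of the canonical model are arranged in layers and the constants determine which changes of layer are allowed. Preservation of truth is proved once, and harmony takes a few lines in each case. The construction also comes with a size bound: for each of the seven properties on its own, a nice model with $n$ worlds becomes a harmonious model with at most $6n$ worlds, and with $2n$ worlds in the case of transitivity.

The sets of steps were chosen by hand. We have not answered the question, raised in \cite{BHK}, of how to find such axiomatizations systematically for further properties and combinations.

\end{document}
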